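# Online Matching with Stochastic Rewards: An Asymptotically Tight 1/2 Bound for Inventory-Based Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (ICML 2024) train a reinforcement learning (RL) agent for online matching with stochastic rewards (OMSR), and suggest that understanding its policy could raise the best known competitive ratio. The agent observes the current neighborhood, the set of successful offline vertices, and the failure counts. We ask what any policy on such a state can guarantee.

Fix any equal success probability $p\in(0,1]$. We prove that a randomized policy which sees only the neighborhood, the successful set, the time, and a constant number of further bits about the past has competitive ratio at most $1/2+o(1)$ as the number of offline vertices grows. Greedy attains $1/2$, so this is tight. At $p=1$, memoryless randomized algorithms for online bipartite matching are thus asymptotically no better than deterministic ones. For the agent's full state, failure counts included, the same bound holds as $p\to1$, and hence for OMSR with unrestricted probabilities.

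The proof combines Ramsey's theorem, a multi-scale random instance, and an entropy argument. The hard instances are extremely large, and most of their offline vertices are isolated.

## 1. Introduction

In *online bipartite matching* (OBM), requests arrive one at a time and must be matched at once. Karp et al. (1990) showed that the best ratio is $1/2$ for deterministic algorithms and $1-1/e$ for randomized ones. Mehta & Panigrahi (2012) introduced OMSR, in which an attempted match succeeds only with a given probability.

Zhang et al. (2024) study OMSR by training two agents against each other. The adversary agent led them to a hardness bound of 0.597. The algorithm agent beat the Balance algorithm in their experiments, most clearly when $p>0.5$. They propose extracting a better provable guarantee from it as future work.

Whatever training does, it outputs a rule that maps the current state to a distribution over actions. Such a rule may toss new coins at every step, but it can remember them only through the state. It is not obvious that this is a handicap. The set of successful vertices holds up to $n$ bits, which the policy helps to write. A clever policy might use that set to store a random priority order.

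**Research questions**

- Can a randomized policy beat $1/2$ when the successful set is its only memory?
- How far can better training improve the guarantee of the algorithm agent?

We call a policy an *inventory policy* if it sees the time, the current neighborhood, the successful set, and a summary of the past of constant length. Our results are as follows.

- For every fixed equal probability $p\in(0,1]$, the best competitive ratio of inventory policies tends to exactly $1/2$ as $n\to\infty$ (Theorem 3.1). The upper bound also holds against the weaker stochastic benchmarks.
- For policies on the full state of Zhang et al., the best ratio tends to $1/2$ as $n\to\infty$ and $p\to1$ (Theorem 4.1). With unrestricted probabilities, no training on that state beats greedy asymptotically.
- This barrier is invisible on instances with the *exclusivity property* of Zhang et al. There, with equal probabilities, the uniformly random policy does exactly as well as Ranking (Proposition 4.2).

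Ranking draws a deterministic inventory policy at random and then keeps it. It is 0.572-competitive for all equal probabilities (Huang et al., 2023). Randomizing once over policies is therefore strictly more powerful here than randomizing the action at every step.

### 1.1. Related Works

**Bounds for OMSR.** For equal vanishing probabilities, Balance is 0.576-competitive (Huang & Zhang, 2020). The hardness bound went from 0.621 (Mehta & Panigrahi, 2012) to 0.597 (Zhang et al., 2024) and 0.594 (Zhang et al., 2025). For arbitrary probabilities, Udwani (2026) proves that Perturbed Greedy is 0.591-competitive against the adaptive offline benchmark. Like Ranking, it keeps a random seed for each offline vertex.

**Other barriers at 1/2.** The ratio $1/2$ cannot be beaten by the policy Random, which picks a uniformly random available neighbor (Karp et al., 1990). Nor can it be beaten by algorithms that ignore the outcomes of their attempts (Mehta & Panigrahi, 2012). Closest to our work, Pena & Borodin (2016) show that beating $1/2$ in OBM takes $(1-o(1))\log\log n$ random bits, and Buchbinder et al. (2023) match that threshold. Their model limits coins and leaves memory free, whereas ours limits memory and leaves coins free. The trade between these two resources was studied for other online problems by Raghavan & Snir (1994). For the whole class of randomized inventory policies, we know of no earlier bound below those for all algorithms.

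**Techniques.** Hiding a private neighbor in a crowd is the idea behind the classical bad example for Random. Removing labels with Ramsey's theorem follows Yao (1981) and Naor & Stockmeyer (1995). Conditioning on random coordinates to reduce mutual information is the pinning method of Montanari (2008) and Raghavendra & Tan (2012). The new ingredients are Lemma 3.5 and the multi-scale instance to which it is applied.

### 1.2. Roadmap

Section 2 defines the policy classes. Section 3 builds the hard instances and derives the main theorem from four lemmas, which are proved in Appendix A. Section 4 draws the consequences for the two agents.

## 2. Preliminaries

**Formal definition of OMSR.** The offline vertices are $[n]$. Online vertices $v_1,v_2,\dots$ arrive with neighborhoods $N_1,N_2,\dots$. Let $W_t$ be the set of offline vertices that are successful before $v_t$ arrives; the others are *available*. The algorithm either skips $v_t$ or attempts one vertex of $N_t\setminus W_t$.

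Unless stated otherwise, every attempt succeeds independently with the same probability $p$. We may therefore attach the coin to $v_t$, hidden until the attempt. The instance is fixed in advance. It may depend on the policy, but not on any coin.

**Benchmark and evaluation.** Let $\mathtt{ALG}(G)$ be the expected number of successes on instance $G$. Consider assignments of online vertices to neighbors, and let $c_u$ be the number assigned to $u$. Define
$$\mathtt{OPT}(G)=\max\sum_u\min\{1,pc_u\},\qquad \mathtt{FIX}(G)=\max\sum_u\big(1-(1-p)^{c_u}\big).$$
The competitive ratio is $\inf_G\mathtt{ALG}(G)/\mathtt{OPT}(G)$. We prove upper bounds against $\mathtt{FIX}$, the expected value of the best fixed assignment. It is at most $\mathtt{OPT}$, and at most the value of an optimal adaptive offline algorithm, so the bounds apply to both benchmarks.

**Policies.** Neither class below has any computational restriction.

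**Definition 2.1 (Inventory Policy).** An *inventory policy with $b$ bits* works as follows. Before $v_t$ is revealed, a summary $\sigma_t\in\{0,1\}^b$ is computed by an arbitrary, possibly randomized, function of the entire history. The action is then drawn with fresh randomness from a *decision rule* $\pi_t(\cdot\mid\sigma_t,W_t,N_t)$.

This includes every algorithm that can read $t$ and $W_t$ and keeps $b$ bits of rewritable memory between arrivals.

**Definition 2.2 (Agent Policy).** An *agent policy* draws its action with fresh randomness from a distribution determined by $t$, the edges of $v_t$ and their probabilities, $W_t$, and the vector $L_t$ that counts the failed attempts at each offline vertex.

This is the state of Zhang et al. (2024, Appendix D.1), with the time added.

**Existing algorithms and bounds.** Greedy attempts an available neighbor of largest success probability. It belongs to both classes and is known to be $1/2$-competitive, even with unequal probabilities. Indeed, in any run, an optimal assignment earns at most 1 from each vertex that ends successful. From the other vertices it earns at most the sum of the probabilities of Greedy's attempts. Each of these two totals has expectation $\mathtt{ALG}$.

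*Table 1. Bounds against $\mathtt{OPT}$ as $n\to\infty$.*

| Class | Probabilities | Lower bound | Upper bound |
|---|---|---|---|
| All algorithms | equal, vanishing | 0.576 | 0.594 |
| All algorithms | $p=1$ | $1-1/e$ | $1-1/e$ |
| Inventory policies, fixed $b$ | any fixed $p$ | $1/2$ | **1/2 (this paper)** |
| Agent policies | $p\to1$, or unrestricted | $1/2$ | **1/2 (this paper)** |

All logarithms in entropies are natural, and $\operatorname{avg}$ denotes a uniform average.

## 3. Inventory Policies: a Provable Tight Bound

**Theorem 3.1.** *For all $p\in(0,1]$, $b\ge0$ and $\varepsilon>0$ there is $n_0$ with the following property. For every $n\ge n_0$ and every inventory policy with $b$ bits on $[n]$, some instance $G$ with equal probability $p$ and at most $n_0$ online vertices satisfies*
$$\mathtt{ALG}(G)\le\left(\tfrac12+\varepsilon\right)\mathtt{FIX}(G),\qquad \mathtt{FIX}(G)\ge1/\varepsilon .$$

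By the second inequality, allowing an additive constant independent of $n$ does not help the policy.

*Proof sketch.* We first pass to a set of vertices on which the policy sees only relative order. Each request in the first part of the instance then offers one private vertex among many shared ones. To beat $1/2$, the policy must recognize the private vertex.

Its only clue is where each neighbor lies among the successful vertices. This clue can be real. If the policy exhausts an interval of shared vertices, any available vertex there is private. If it matches vertices in adjacent pairs, any available vertex with an odd number of successful vertices below it is private. We rule out coarse patterns by working at rapidly increasing scales. We rule out fine patterns by showing that the policy's own matches keep shifting the counts.

### 3.1. Removing the Labels

**Definition 3.2 (Order-Invariance Property).** A decision rule is *order-invariant* if
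$$\pi_t(\iota(u)\mid\sigma,\iota(W),\iota(N))=\pi_t(u\mid\sigma,W,N)$$
for every increasing injection $\iota$ from $W\cup N$ to the offline vertices.

The *rank* of a vertex is the number of successful vertices with smaller labels. The *view* of an arrival consists of $|W|$ and of the rank and availability of each neighbor, listed in increasing order of labels. An order-invariant rule depends only on the time, the summary and the view.

**Lemma 3.3.** *For all $n',t',b$ and $\zeta>0$ there is $n_0$ such that the following holds for $n\ge n_0$. Every decision rule with $b$-bit summaries on $[n]$ has a set of $n'$ vertices on which, for all $t\le t'$, each of its action distributions is within total variation distance $\zeta$ of that of an order-invariant rule.*

### 3.2. The Hard Instances

Fix $\delta\in(0,1/10]$, and set
$$d=\lceil4/(p^2\delta^3)\rceil,\qquad R=d^2 .$$
Integers $T_i$ and $m_i$, for $i\in[R]$, are chosen in Section 3.4. Let $k_0=1$, $k_i=m_ik_{i-1}$ and $K=k_R$.

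**Offline vertices.** There are $K$ *core* vertices. Immediately below each one lies its *buffer* of *private* vertices, with one vertex for each probe in the instance. The core vertices are split into consecutive runs of length $k_i$. Such a run, together with its buffers, is a *level-$i$ block*. It consists of $m_i$ blocks of level $i-1$, called its *cells*.

**Probes.** A *probe* on a block is an online vertex generated as follows. Draw core vertices $x_1,\dots,x_d$ from the block, independently and uniformly. The probe is adjacent to $x_2,\dots,x_d$ and to the lowest vertex in the buffer of $x_1$ that has no edge yet. No successful vertex lies between that private vertex and $x_1$, so the two have the same rank.

**Arrival order.** There are $R$ phases. In phase $i$, each level-$i$ block in turn receives $s_i$ probes, where $s_i$ is a multiple of $T_i$ with
$$\frac{(1-4\delta)k_i}{pR}\le s_i\le\frac{(1-3\delta)k_i}{pR}.\tag{1}$$
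The probes on one block are divided into consecutive *epochs* of length $T_i$. After the last phase, each core vertex receives $\lceil\ln(1/\delta)/p\rceil$ online vertices adjacent to it alone.

The number of probes is between $(1-4\delta)K/p$ and $K/p$. Assign each probe to its private vertex and each remaining request to its only neighbor. This shows that every instance in the support satisfies
$$\mathtt{FIX}(G)\ge(1-4\delta)K+(1-\delta)K=(2-5\delta)K.\tag{2}$$

### 3.3. Insertions Blur Ranks

During an epoch, each new success raises the ranks in all later cells by one. We isolate this process from the matching problem.

**Definition 3.4 (Insertion Process).** An *$(m,d,b)$-insertion process* of length $T$ has a filtration $(\mathcal F_t)$. For each $t\in[T]$ it has an $\mathcal F_t$-measurable $\sigma_t\in\{0,1\}^b$ and an $\mathcal F_{t+1}$-measurable
$$A_t\in\{\bot\}\cup\big([m]\times\{\text{private},\text{core}\}\big).$$
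For every location $a\in[m]$, we require
$$f_t(a):=m\Pr[A_t=(a,\text{private})\mid\mathcal F_t]\le1,\qquad \Pr[A_t=(a,\text{core})\mid\mathcal F_t]\le d/m .$$

For $a\in[m+1]$, let $Z_t(a)$ count the steps $s<t$ at which $A_s$ has a location smaller than $a$. Let the *pins* $P_1,P_2,\dots$ be independent uniform elements of $[m]$, independent of the process. For an integer $D$, put
$$V_t^D=\big((P_j,Z_t(P_j))_{j\le D},\,Z_t(m+1)\big),\qquad Y_t=(V_t^D,\sigma_t),\qquad g_t(a)=\mathbb E[f_t(a)\mid Y_t].$$
Finally, let $\tau_t(a)$ be the total variation distance between the conditional laws of $Z_t(a)$ and $Z_t(a)+1$ given $Y_t$.

**Lemma 3.5.** *For all integers $d,D_0\ge1$, $b\ge0$ and all $\gamma\in(0,1)$ there are $T$ and $m^*$ such that the following holds. Every $(m,d,b)$-insertion process of length $T$ with $m\ge m^*$ has some $D\ge D_0$ for which*
$$\operatorname{avg}_{t\in[T]}\operatorname{avg}_{a\in[m]}\mathbb E[g_t(a)\tau_t(a)]\le6\gamma .$$

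Thus, wherever private insertions are frequent, an observer of the pins and the summary cannot tell a rank from its successor. The process itself may use unlimited memory.

### 3.4. A Provable Upper Bound

We choose the parameters for $i=1,\dots,R$ in order. Apply Lemma 3.5 with
$$\gamma=\frac1{16dk_{i-1}},\qquad D_0=d/\gamma^2 ,$$
and let $T_i$ and $m_i^*$ be the resulting numbers. Take
$$m_i\ge\max\{m_i^*,\ 4d^2(d+T_i)/\delta\}.\tag{3}$$
Then $\delta k_i/(pR)\ge T_i$, so $s_i$ as in (1) exists.

Consider an epoch of phase $i$. A cell of its block is *crowded* if it contains more than $(1-\delta)k_{i-1}$ successful vertices, core or private, when the epoch begins. Let $\kappa$ be the fraction of crowded cells.

**Lemma 3.6.** *For every policy and every epoch, $\mathbb E[\kappa]\le2/(\delta d)$.*

**Lemma 3.7.** *Consider an inventory policy with $b$ bits and an order-invariant rule. Condition on the history before an epoch, and let $\rho_t$ be the probability that the private vertex of its $t$-th probe becomes successful. Then*
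$$\operatorname{avg}_t\rho_t^2\le\kappa+2/(\delta d).$$

*Proof of Theorem 3.1.* Let $\delta=\min\{\varepsilon/3,1/10\}$, and suppose first that the rule is order-invariant. By Lemmas 3.6 and 3.7 and Jensen's inequality, the average probability of a private success in any epoch is at most $\sqrt{4/(\delta d)}\le p\delta$. There are at most $K/p$ probes and exactly $K$ core vertices. The expected number of successes is therefore at most $(1+\delta)K$.

For a general rule, let $n'$ and $t'$ be the numbers of offline and online vertices in the construction. Apply Lemma 3.3 with $\zeta=\delta/(n't')$, taking $n_0\ge t'$. Place the construction on the resulting set in increasing order, and leave the other vertices isolated.

Run the original and the order-invariant rule with the same summary function. The runs can be coupled to agree with probability at least $1-\delta/n'$. So the original policy has at most $(1+\delta)K+\delta\le(1+2\delta)K$ expected successes.

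The instance is drawn independently of all coins, so some fixed $G$ in the support has $\mathtt{ALG}(G)\le(1+2\delta)K$. By (2),
$$\frac{\mathtt{ALG}(G)}{\mathtt{FIX}(G)}\le\frac{1+2\delta}{2-5\delta}\le\frac12+3\delta\le\frac12+\varepsilon .$$
Also $\mathtt{FIX}(G)\ge K\ge m_1\ge1/\varepsilon$. □

## 4. Consequences for Adversarial Training

### 4.1. The Algorithm Agent

Failure counts do not affect the outcome of any future attempt, so they may look redundant in the state. Theorem 3.1 shows otherwise. For vanishing $p$, Balance uses them to reach 0.576, while no constant-length summary of them beats $1/2$. Their value disappears as failures become rare.

**Theorem 4.1.** *For every $\varepsilon>0$ there are $\eta>0$ and $n_0$ such that the following holds for all $p\in[1-\eta,1]$ and $n\ge n_0$. Every agent policy on $[n]$ has an instance $G$ with equal probability $p$ and $\mathtt{ALG}(G)/\mathtt{FIX}(G)\le1/2+\varepsilon$.*

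*Proof.* Take $n_0$ from Theorem 3.1 with probability 1, $b=0$ and accuracy $\varepsilon/2$. Given $p$ and an agent policy, define an inventory policy that acts as the agent would at probability $p$ with $L_t=0$. Let $G$ be its hard instance at probability 1. Write $\mathtt{ALG}_1$ and $\mathtt{FIX}_1$ for the values there, and note that $\mathtt{FIX}_1$ is a positive integer.

Now run the agent on the same graph with probability $p$. With probability at least $1-n_0\eta$, the coins of all online vertices succeed. Conditioned on this event, $L_t$ stays zero and the two runs have the same law. Hence $\mathtt{ALG}_p\le\mathtt{ALG}_1+n_0^2\eta$. Since $\mathtt{FIX}_p\ge p\,\mathtt{FIX}_1$,
$$\frac{\mathtt{ALG}_p}{\mathtt{FIX}_p}\le\frac{1/2+\varepsilon/2+n_0^2\eta}{1-\eta},$$
which is at most $1/2+\varepsilon$ for small $\eta$. □

### 4.2. The Adversary Agent

Zhang et al. (2024) evaluate their learned algorithm mainly on instances with the *exclusivity property*: whenever $s<t$, either $N_t\subseteq N_s$ or $N_t\cap N_s=\varnothing$. No adversary confined to such instances can exhibit the barrier. The reason extends an observation of Karp et al. (1990) about triangular graphs.

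**Proposition 4.2.** *On every instance with equal probabilities and the exclusivity property, Random and Ranking have the same expected number of successes.*

*Proof.* Condition on the coins of the online vertices. Those with failing coins affect neither algorithm, so delete them.

Given its earlier choices, Ranking's permutation is uniform among those in which each earlier choice precedes the other neighbors then available. Any two vertices of $N_t\setminus W_t$ have always been available and have never been chosen. By exclusivity, they lie in the same earlier neighborhoods. Swapping them therefore preserves this set of permutations. So Ranking's next choice is uniform on $N_t\setminus W_t$, as is Random's. □

On these instances Random, which belongs to both of our classes, is thus 0.572-competitive for every $p$, and $(1-1/e)$-competitive at $p=1$.

## 5. Conclusions and Limitations

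For every fixed equal probability, fresh randomness and the successful set give no asymptotic advantage over greedy. For probabilities near 1, adding failure counts does not change this. An agent meant to match Ranking there needs a richer state, such as a persistent random seed for each offline vertex.

The result has three limitations. First, $n_0$ is enormous, so the theorems do not contradict gains observed with six offline vertices. Second, Lemma 3.3 leaves most offline vertices isolated. We do not know whether inventory policies tailored to $n$ can beat $1/2$ when $\mathtt{OPT}=\Omega(n)$. Third, the best ratio of agent policies at a fixed $p<1$ remains open.

## A. Omitted Proofs

### A.1. Proof of Lemma 3.3

We use Ramsey's theorem (Ramsey, 1930). For all $j,c,s$ and all sufficiently large $n$, every coloring of the $j$-subsets of $[n]$ with $c$ colors has an $s$-set whose $j$-subsets share one color.

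Color each nonempty $X\subseteq[n]$ with $|X|\le n'$ by a table. The table lists $\pi_t(u\mid\sigma,W,N)$ for all $t\le t'$, all $\sigma$, all $W,N$ with $W\cup N=X$, and all $u\in N\setminus W$. Vertices are named by their positions in $X$, and entries are rounded down to multiples of $\zeta/n'$. The number of colors is bounded independently of $n$ and $\pi$.

Applying Ramsey's theorem once for each size $1,\dots,n'$ gives an $n'$-set within which the color of $X$ depends only on $|X|$. The rounded tables, with the remaining probability assigned to skipping, define an order-invariant rule there. Rounding moves at most $\zeta$ of the mass of each action distribution. □

### A.2. Proof of Lemma 3.5

Let $\Lambda=\ln(3d)+b\ln2$. Since the harmonic series diverges, we can choose $D_1$, and then $T$ and $m^*$, so that
$$\sum_{D=D_0}^{D_1}\frac1{D+1}\ge\frac{\Lambda}{\gamma^3},\qquad \frac{\ln(T+1)}T\le\frac{\gamma^3}{D_1+1},\qquad m^*\ge\frac{D_1+1}\gamma .$$

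**Step 1: choosing the number of pins.** Let $\lambda$ give probability $1/3$ to $\bot$ and $1/(3m)$ to each other value of $A_t$. Given $\mathcal F_t$ and the pins, the law of $A_t$ is pointwise at most $3d\lambda$. The same then holds given $V_t^D$. Hence $I(V_t^D;A_t)\le\ln(3d)$, and
$$I(V_t^D;\sigma_t,A_t)\le\Lambda\quad\text{for every }D.$$

Put $I_t^D(a)=I(Z_t(a);\sigma_t,A_t\mid V_t^D)$. The pin $P_{D+1}$ is uniform and independent of the process and the earlier pins. So the chain rule gives
$$\operatorname{avg}_aI_t^D(a)=I(V_t^{D+1};\sigma_t,A_t)-I(V_t^D;\sigma_t,A_t).$$
For each $t$, the sum over $D_0\le D\le D_1$ telescopes to at most $\Lambda$. Therefore some $D$ in this range satisfies
$$\operatorname{avg}_{t,a}I_t^D(a)\le\frac{\gamma^3}{D+1}.\tag{4}$$
Fix this $D$ and drop it from the notation.

**Step 2: entropy cannot grow for long.** Say that locations $a$ and $a'$ are in the same *segment* if $\{j\le D:a<P_j\}=\{j\le D:a'<P_j\}$. There are at most $D+1$ segments, each an interval. Let $C_t$ be $A_t$ with its location replaced by its segment. Then $V_{t+1}$ is a function of $(V_t,C_t)$, and $C_t$ is a function of $(V_t,A_t)$.

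Put $J_t(a)=I(Z_{t+1}(a);A_t\mid Y_t,C_t)$. Since $A_t$ determines $Z_{t+1}(a)-Z_t(a)$,
$$\begin{aligned}
H(Z_{t+1}(a)\mid V_{t+1})&\ge H(Z_{t+1}(a)\mid Y_t,C_t)\\
&=H(Z_{t+1}(a)\mid Y_t,A_t)+J_t(a)\\
&=H(Z_t(a)\mid Y_t,A_t)+J_t(a)\\
&=H(Z_t(a)\mid V_t)-I_t(a)+J_t(a).
\end{aligned}$$
Sum over $t$, using $Z_1(a)=0$ and $0\le Z_{T+1}(a)\le T$. This gives $\sum_tJ_t(a)\le\sum_tI_t(a)+\ln(T+1)$. With (4) and the choice of $T$,
$$\operatorname{avg}_{t,a}\big(I_t(a)+J_t(a)\big)\le\frac{3\gamma^3}{D+1}.\tag{5}$$

**Step 3: from information to shifts.** Fix $t$ and $a$, and condition on a value of $Y_t$. Let $E^-$ be the event that $A_t$ is private, lies in the segment of $a$, and has location less than $a$. Define $E^+$ likewise with location at least $a$. Their probabilities $q^-(a)$ and $q^+(a)$ are the sums of $g_t(a')/m$ over the respective locations $a'$. Let $q_t(a)=\min\{q^-(a),q^+(a)\}$, and suppose that it is positive.

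Let $\mu$ be the law of $Z_t(a)$, and let $\mu^\pm$ be its law given $E^\pm$. Write $S$ for the shift by one. Then $Z_{t+1}(a)$ has law $\mu^+$ given $E^+$, and law $S\mu^-$ given $E^-$. Let $\nu$ be its law given $E^-\cup E^+$, an event that corresponds to a single value of $C_t$.

Let $\hat I=I(Z_t(a);A_t)$ and $\hat J=I(Z_{t+1}(a);A_t\mid C_t)$, both computed under our conditioning. By data processing,
$$\hat I\ge q_t(a)\big[\mathrm{KL}(\mu^+\|\mu)+\mathrm{KL}(\mu^-\|\mu)\big],\qquad \hat J\ge q_t(a)\big[\mathrm{KL}(\mu^+\|\nu)+\mathrm{KL}(S\mu^-\|\nu)\big].$$
By the triangle inequality,
$$\tau_t(a)\le\mathrm{TV}(\mu,\mu^+)+\mathrm{TV}(\mu^+,\nu)+\mathrm{TV}(\nu,S\mu^-)+\mathrm{TV}(S\mu^-,S\mu).$$
The last term equals $\mathrm{TV}(\mu^-,\mu)$. Cauchy–Schwarz and Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$ now give
$$q_t(a)\tau_t(a)^2\le2(\hat I+\hat J).$$
This is trivially true when $q_t(a)=0$ as well.

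Averaging over $Y_t$, we have $\mathbb E\hat J=J_t(a)$ and $\mathbb E\hat I=I(Z_t(a);A_t\mid V_t,\sigma_t)\le I_t(a)$. So by (5),
$$\operatorname{avg}_{t,a}\mathbb E[q_t(a)\tau_t(a)^2]\le\frac{6\gamma^3}{D+1}.\tag{6}$$

**Step 4: the ends of the segments.** Let $\theta=\gamma/(D+1)$, and give location $a$ the weight $g_t(a)/m\le1/m$. Within a segment, the locations with $q^+(a)<\theta$ form a suffix of weight less than $\theta$. Those with $q^-(a)<\theta$ form a prefix of weight less than $\theta+1/m$. Hence the locations with $q_t(a)<\theta$ contribute at most
$$(D+1)(2\theta+1/m)\le3\gamma$$
to $\operatorname{avg}_ag_t(a)\tau_t(a)$.

At every other location, $g_t(a)\tau_t(a)\le\sqrt{q_t(a)\tau_t(a)^2/\theta}$. By (6) and Jensen's inequality, these locations contribute at most $\sqrt6\,\gamma<3\gamma$ on average. □

### A.3. Proof of Lemma 3.6

Fix a cell in phase $i$, and write $k=k_{i-1}$. Its successes so far have two sources.

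The first source is the probes of earlier phases on blocks inside the cell. There are none if $i=1$. Otherwise, by (1), there are at most $(1-3\delta)k/p$. The number of these with successful coins is binomial, with mean at most $(1-3\delta)k$ and variance at most $k$. By Chebyshev's inequality, it exceeds $(1-2\delta)k$ with probability at most $1/(\delta^2k)$. This is at most $1/(\delta d)$, because $k\ge m_1\ge d/\delta$.

The second source is the $s_i$ probes on the parent block. Each causes a success in the cell with probability at most $pd/m_i$. The expected number is at most $s_ipd/m_i\le kd/R=k/d$. By Markov's inequality, it exceeds $\delta k$ with probability at most $1/(\delta d)$.

If neither event occurs, the cell is not crowded. □

### A.4. Proof of Lemma 3.7

Let the epoch belong to phase $i$. Write $k=k_{i-1}$, $m=m_i$ and $T=T_i$, and number the cells $1,\dots,m$ in increasing order. All probabilities are conditioned on the history before the epoch.

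Let $\mathcal F_t$ be the history before the $t$-th probe of the epoch is drawn, including the summary $\sigma_t$. Let $A_t$ record the cell and type of the vertex that succeeds at this probe, or $\bot$ if none does. A private success in cell $a$ requires $x_1$ to lie in $a$. A core success there requires one of $x_2,\dots,x_d$ to lie in $a$. So this is an $(m,d,b)$-insertion process. Take $D\ge d/\gamma^2$ from Lemma 3.5, where $\gamma=1/(16dk)$.

**Step 1: expressing the view through $Z_t$.** For a core vertex $x$, let $r(x)$ be its rank at the start of the epoch. Let $\chi(x)\in\{0,1\}$ indicate whether it is available then.

Call the draws $x_1,\dots,x_d$ *clean* if they lie in distinct cells, none of which has yet had a success during the epoch. Given $\mathcal F_t$, they fail to be clean with probability at most
$$\beta:=d(d+T)/m\le1/(4d),$$
by (3). For clean draws, a drawn vertex $x$ in cell $a$ has rank $r(x)+Z_t(a)$ and availability $\chi(x)$.

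For cells $a,a_2,\dots,a_d$ and an integer $z$, define $\varphi_t(a,z;a_2,\dots,a_d)\in[0,1]$ as follows. Draw a uniform core vertex $x_j$ from each cell $a_j$, and form the view in which:

- the neighbors are ordered as their cells are;
- the neighbor in cell $a$ is available and has rank $z$;
- the neighbor $x_j$ has rank $r(x_j)+Z_t(a_j)$ and availability $\chi(x_j)$;
- the number of successful vertices is its initial value plus $Z_t(m+1)$.

Then $\varphi_t$ is the probability that the rule, at the current time and with summary $\sigma_t$, selects the neighbor in cell $a$. This probability counts as zero if the cells are not distinct or no state has that view.

For a core vertex $x$ in cell $a$, put
$$h_t(x)=\operatorname{avg}_{a_2,\dots,a_d}\varphi_t\big(a,\,r(x)+Z_t(a);\,a_2,\dots,a_d\big).$$
The private vertex of a probe is available and has the rank of $x_1$. Therefore
$$f_t(a)\le\operatorname{avg}_{x\in a}h_t(x)+\beta_t(a),\qquad\operatorname{avg}_a\beta_t(a)\le\beta.\tag{7}$$
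Here $x$ ranges over the core vertices of cell $a$, and $\beta_t(a)$ is the probability of unclean draws given $\mathcal F_t$ and $x_1\in a$.

**Step 2: available core vertices are rarely singled out.** Imagine an online vertex adjacent to $x_1,\dots,x_d$ themselves. If the draws are clean and $\chi(x_1)=1$, its view is the one used in $h_t(x_1)$. The draws are exchangeable, and cleanness is symmetric in them. So the probability that they are clean and $x_1$ is selected is at most $1/d$. Averaging over all core vertices of the block,
$$\operatorname{avg}_x\chi(x)h_t(x)\le1/d+\beta .\tag{8}$$

**Step 3: vertices of one cell look alike.** Let cell $a$ be uncrowded, and let $x,x'$ be core vertices in it. Then $|r(x)-r(x')|\le k$. We claim that
$$\mathbb E[g_t(a)h_t(x)]\le\mathbb E[g_t(a)h_t(x')]+k\,\mathbb E[g_t(a)\tau_t(a)]+2\gamma .\tag{9}$$

Form $\gamma^{-2}$ disjoint groups of $d-1$ pins among the first $D$. Given $\mathcal F_t$, the values $\varphi_t(a,r(x)+Z_t(a);\text{group})$ are independent, lie in $[0,1]$, and have mean $h_t(x)$. So the expected absolute difference between their average and $h_t(x)$ is at most $\gamma$.

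The weight $g_t(a)\in[0,1]$ is unchanged when the first $D$ pins are permuted. Each group therefore has the same expected product with it, and
$$\Big|\mathbb E[g_t(a)h_t(x)]-\mathbb E\big[g_t(a)\,\varphi_t(a,r(x)+Z_t(a);P_1,\dots,P_{d-1})\big]\Big|\le\gamma .$$
The same holds for $x'$.

Given $Y_t$, both $g_t(a)$ and the function $z\mapsto\varphi_t(a,z;P_1,\dots,P_{d-1})$ are fixed. Changing the offset $r(x)$ by one thus changes the conditional expectation of $\varphi_t$ by at most $\tau_t(a)$. At most $k$ such changes lead from $r(x)$ to $r(x')$, which proves (9).

An uncrowded cell has at least $\delta k$ core vertices with $\chi=1$. Average (9) over all $x$ in the cell and over those $x'$. Using $g_t(a)\le1$, we obtain
$$\mathbb E\big[g_t(a)\operatorname{avg}_{x\in a}h_t(x)\big]\le\frac1\delta\,\mathbb E\big[\operatorname{avg}_{x\in a}\chi(x)h_t(x)\big]+k\,\mathbb E[g_t(a)\tau_t(a)]+2\gamma .\tag{10}$$
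For a crowded cell, the left side is at most 1.

**Step 4: conclusion.** We have $\rho_t=\operatorname{avg}_a\mathbb E f_t(a)=\operatorname{avg}_a\mathbb E g_t(a)$. Since $g_t(a)$ is a conditional expectation of $f_t(a)$,
$$\rho_t^2\le\operatorname{avg}_a\mathbb E[g_t(a)^2]=\operatorname{avg}_a\mathbb E[g_t(a)f_t(a)].$$
Applying (7), (10) and (8) in turn gives
$$\rho_t^2\le\beta+\kappa+\frac{1/d+\beta}\delta+k\operatorname{avg}_a\mathbb E[g_t(a)\tau_t(a)]+2\gamma .$$
Average over $t$ and use Lemma 3.5:
$$\operatorname{avg}_t\rho_t^2\le\kappa+\frac1{\delta d}+\frac{2\beta}\delta+(6k+2)\gamma\le\kappa+\frac2{\delta d}.$$
The last step uses $\beta\le1/(4d)$ and $(6k+2)\gamma\le1/(2d)$. □
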